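# Momentum Beats SGD under Temporal Dependence: Rough Gradient Fields with a Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent samples of bounded variance, SGD attains $T^{-1/2}$ average squared-gradient stationarity on a smooth nonconvex objective, however irregular the sample gradients are. We show that this fails once consecutive samples are dependent, and that heavy momentum with an isotropic Gaussian perturbation restores it. Our main bound allows gradient errors that are merely measurable in the iterate. It assumes conditional moments of order $p>2$ and summable forecasts, both uniformly in the iterate, and an explicit stepsize region. In dimension $d$, with momentum $\beta$ and perturbation level $s$, the squared bias caused by dependence is $O(d(1-\beta)/s^2)$. For bounded errors in fixed dimension, the best worst-case rate over all constant stepsizes and perturbation levels is $\Theta(((1-\beta)/T)^{1/3})$ whenever $1-\beta\ge T^{-1/2}$. This is $T^{-1/3}$ for SGD and $T^{-1/2}$ for heavy momentum. The proof reverses the algorithm in time, which turns the bias into a backward martingale. Without regularity, the perturbation cannot be dropped. Extensions cover unperturbed Lipschitz fields and unconditional moments.

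## 1 Introduction

Momentum is used throughout stochastic optimization, yet its usual guarantees are no better than those of SGD (Yuan et al., 2016; Kidambi et al., 2018; Liu et al., 2020). Anonymous (2027) reaches the same conclusion for finite-moment confidence bounds and additive dependent noise. Momentum shrinks the variance of a filtered iid error by $(1-\beta)/(1+\beta)$, but stationarity does not improve by that factor. That paper leaves open the case of errors that depend on the iterate and are not martingale differences. This is the usual situation when learning from a time series. We find that here the smoothing factor does matter: it sets the worst-case bias.

The difficulty is feedback. The iterate is correlated with recent data, so a gradient field that is unbiased at every fixed point can be biased along the run. Analyses of single-sample methods control this through Lipschitz sample gradients or a Lipschitz solution of a Poisson equation (Sun et al., 2018; Karimi et al., 2019; Even, 2023). Work on discontinuous updates assumes continuity on average (Fort et al., 2016; Chau et al., 2019). Recent confidence bounds treat distance-dependent conditional moments (Wu, 2026) and Polyak–Łojasiewicz objectives with Markov noise (Sarkar et al., 2026). Under independent sampling, only the mean objective needs to be smooth (Ghadimi & Lan, 2013). We ask when that remains true under dependence.

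Our proof combines a martingale–coboundary correction (Gordin, 1969; Kushner & Yin, 2003) with time reversal. Forward–backward martingale decompositions go back to Lyons & Zheng (1988), and Shaposhnikov (2016) used reversal to prove the estimate of Davie (2007) for measurable drifts. Comparing forward and reversed path laws is standard in fluctuation theorems (Crooks, 1999). Heavy ball is known to contract phase-space volume at a constant rate (França et al., 2020). We use this contraction rate to bound the bias from dependent data.

**Contributions. Main result: the bias is governed by $1-\beta$.** Theorem 2.1 gives a Nagaev bound for Gaussian-perturbed SGD with momentum (SGDM). It assumes conditional moment envelopes and summable forecasts, but no continuity of the noise field. Theorem 2.2 gives a lower bound with the same dependence on momentum. For bounded errors in fixed dimension, the optimally tuned rate improves from $T^{-1/3}$ to $T^{-1/2}$ as momentum grows (Corollary 2.3). At a fixed perturbation level, a single problem makes SGD logarithmically slow for all nonincreasing stepsizes up to $1/(2L)$ (Proposition 5.1).

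**Extension 1: the unperturbed recursion.** For Lipschitz forecasts with a summability condition, Theorem 3.1 needs no perturbation and is dimension-free. Its squared bias is proportional to $(1-\beta)^2$. Without regularity, neither the perturbation nor all dependence on dimension can be removed (Proposition 3.2).

**Extension 2: random envelopes.** Theorem 4.1 replaces conditional bounds by unconditional ones, at a logarithmic cost for fixed confidence. Fourth moments suffice.

**Complementary algorithmic approaches.** One can also avoid feedback by holding the iterate fixed over a batch (Dorfman & Levy, 2022; Beznosikov et al., 2023). Our results, including the lower bounds, concern recursions that update after every sample. Table 1 summarizes the comparison.

Table 1: Guarantees for average squared-gradient stationarity under dependence. Rates suppress problem constants.

| Result | Algorithm / noise | Conclusion |
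|---|---|---|
| Karimi et al. (2019); Even (2023) | SGD; Markov data, Lipschitz conditions on the noise | $\widetilde O(T^{-1/2})$ |
| Dorfman & Levy (2022) | Random batches; Markov data | $\widetilde O(T^{-1/2})$ |
| Anonymous (2027) | SGDM; martingale or additive causal noise | $O(T^{-1/2})$, no gain from momentum |
| Corollary 2.3 | Perturbed SGDM; bounded measurable fields, summable forecasts, fixed $d$ | $\Theta(((1-\beta)/T)^{1/3})$ for $1-\beta\ge T^{-1/2}$ |

## 2 Setting and a confidence bound that improves with momentum

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient. Let $x_1$ be deterministic, with $F(x_1)-\inf F\le\Delta$. For $0\le\beta<1$ and $s\ge0$, we study

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\quad x_{t+1}=x_t-\alpha m_t,\quad m_0=0,\quad g_t=\nabla F(x_t)+\xi_t(x_t)+sw_t. \tag{1}$$

The $w_t$ are iid $N(0,I_d)$. They may be injected by the algorithm or be part of the oracle. The criterion and stepsize region are those of Anonymous (2027):

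$$A_T=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2,\qquad 0<\alpha\le\frac{1-\beta}{8L}. \tag{2}$$

The data $Z_0,Z_1,\dots$ take values in standard Borel spaces and are independent of $(w_t)$. The variable $Z_0$ may contain an infinite past. The field $\xi_t(x)$ is a Borel function of $(x,Z_0,\dots,Z_t)$. The operator $\mathbb E_t$ integrates out the data after time $t$, using fixed transition kernels and holding other arguments fixed. Let $G_t,\Theta_t$ be Borel functions of $Z_0,\dots,Z_t$ such that

$$\sup_x\|\xi_t(x)\|\le G_t\quad(t\ge1),\qquad \sum_{j\ge1}\sup_x\|\mathbb E_t\xi_{t+j}(x)\|\le\Theta_t\quad(t\ge0). \tag{3}$$

Thus $\Theta_t$ bounds the total size of the forecasts of future errors. Unless stated otherwise, $c,C>0$ are absolute constants.

**Theorem 2.1 (Nagaev bound for measurable fields).** *Let $s>0$ and $p>2$. Suppose that, almost surely for all $t$,*

$$\mathbb E_{t-1}G_t^2\le\sigma^2,\qquad \mathbb E_{t-1}G_t^p\le\nu_p^p,\qquad \Theta_t\le\Theta. \tag{4}$$

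*Let $\delta\in(0,1)$ and $\ell=\log(2T(1+\sigma/s)/\delta)$. Under (2), with probability at least $1-\delta$,*

$$\boxed{\begin{aligned}A_T\le C_p\Big\{&\frac{\Delta}{\alpha T}+L\alpha\Big[\sigma^2\log\frac2\delta+\nu_p^2T^{2/p-1}\delta^{-2/p}\Big]\\&+\Big(L\alpha+\frac\ell T\Big)(\Theta^2+ds^2)+\Big(1-\beta+\frac\ell T\Big)\frac{d\sigma^2\Theta^2}{s^2}\Big\}.\end{aligned}} \tag{5}$$

*The constant $C_p$ depends only on $p$.*

The first line is the martingale bound of Anonymous (2027), with the same rare-shock term. The last term is the squared bias from feedback. With $\alpha\asymp T^{-1/2}$, $1-\beta=8L\alpha$ and everything else fixed, $A_T=O(T^{-1/2})$.

For example, let $\xi_t(x)=\Xi(x,Z_t)$ for a uniformly ergodic Markov chain with mixing time $\tau$, centered under the invariant law. The first condition in (4) bounds the one-step forecast by $\sigma$, and mixing then gives $\Theta\le4\tau\sigma$. The map $x\mapsto\Xi(x,z)$ may be discontinuous everywhere.

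For the lower bounds, fix $d\ge1$ and $L,\Delta,\sigma>0$. Let $\mathcal C$ be the class of problems above with $\mathbb E\xi_t(x)=0$ and $G_t,\Theta_t\le\sigma$.

**Theorem 2.2 (Lower bound at every momentum).** *Assume (2) and $L\alpha T\ge4$. For every $s\ge0$,*

$$\sup_{\mathcal C}\mathbb EA_T\ge c\Big\{\frac{\Delta}{\alpha T}+L\alpha ds^2+(1-\beta)\frac{\sigma^4}{\sigma^2+s^2}\Big\}. \tag{6}$$

The last term is forced by a scalar quadratic with the stationary, one-dependent field

$$\xi_t(x)=\frac\sigma2\big[\sin(kx+\varepsilon_t)+\cos(kx+\varepsilon_{t-1})\big], \tag{7}$$

where the phases $\varepsilon_t$ are iid uniform on $[0,2\pi)$. The frequency $k$ depends on $\alpha,\beta,s$. Each sample gradient is the derivative of an infinitely differentiable loss. The wave pushes the iterate in one direction, as in Stokes drift (Jansons & Lythe, 1998).

**Corollary 2.3 (The exact rate).** *For $T\ge1024$ and $T^{-1/2}\le1-\beta\le1$,*

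$$\inf_{\alpha>0,\ s\ge0}\ \sup_{\mathcal C}\ \mathbb EA_T\asymp\Big(\frac{1-\beta}{T}\Big)^{1/3},$$

*with constants depending only on $d,L,\Delta,\sigma$. The infimum includes stepsizes outside (2).*

To guarantee $\mathbb EA_T\le\epsilon^2$ over $\mathcal C$ with constant parameters, SGD and every fixed momentum therefore need order $\epsilon^{-6}$ samples. Momentum $1-\beta\asymp\epsilon^2$ needs order $\epsilon^{-4}$.

**Why the momentum factor appears.** A coboundary correction leaves a remainder that measures how a rough function changes under one noise increment. Gaussian integration by parts rewrites it, up to a martingale difference, as $K_t(x_t,m_t)w_t$. The coefficient depends on the state *after* the update, so this is a martingale difference for the recursion run backward with fresh Gaussians. Each step of (1) multiplies phase-space volume by exactly $\beta^d$, whatever the field. The forward law therefore exceeds the backward law by a factor of at most about $\beta^{-dT}$. Gaussian concentration at that scale leaves a squared bias of order $d(1-\beta)$. An SGD step has no such volume constraint.

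## 3 Without the Gaussian perturbation

Regularity of the forecasts can replace the perturbation, and momentum still reduces the bias.

**Theorem 3.1 (Lipschitz forecasts).** *Let $s\ge0$ and $p>2$. Assume (2), (4), and almost surely for all $t$,*

$$\sum_{j\ge1}j\,e^{L\alpha j}\operatorname{Lip}(\mathbb E_t\xi_{t+j})\le\Lambda.$$

*Then (5) holds with $\ell=\log(2/\delta)$ and with its last term replaced by $(\alpha(1-\beta)\Lambda\sigma)^2$. Conversely, suppose $L\alpha T\ge4$ and $0<16\alpha\Lambda\sqrt{(1-\beta)(\sigma^2+s^2)}\le\sigma$. Then some such problem in $\mathcal C$ has $\mathbb EA_T\ge c(\alpha(1-\beta)\Lambda\sigma)^2$.*

Take $s=0$ and $\alpha\asymp T^{-1/2}$. SGD retains the rate $T^{-1/2}$ only for $\Lambda=O(T^{1/4})$. Momentum $1-\beta=8L\alpha$ retains it for $\Lambda=O(T^{3/4})$. Some regularity is necessary.

**Proposition 3.2 (The perturbation is needed).** *Assume (2) and $s=0$. Some problem in $\mathcal C$ has $A_T\ge c\min\{\sigma^2,L\Delta\}$ surely, for every $T$. Moreover, for fixed $\alpha,\beta,T$ with $L\alpha T\ge4$,*

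$$\liminf_{d\to\infty}\ \inf_{s\ge0}\ \sup_{\mathcal C}\mathbb EA_T\ge c\min\{\sigma^2,L\Delta\}.$$

## 4 Random envelopes and causal noise

Autoregressive data and random volatility often have unbounded forecasts. Reversing time on short blocks handles them.

**Theorem 4.1 (Unconditional moments).** *Let $s>0$ and assume (2). Suppose that, for all $t$,*

$$\mathbb EG_t^2\le\sigma^2,\qquad \mathbb E\Theta_t^2\le\Theta^2,\qquad \mathbb E\big(\mathbb E_{t-1}[G_t\Theta_t]\big)^2\le\gamma^2.$$

*With $\delta,\ell$ as in Theorem 2.1, with probability at least $1-\delta$,*

$$A_T\le\frac{4\Delta}{\alpha T}+\frac C\delta\Big\{L\alpha(\sigma^2+\Theta^2+ds^2)+(1-\beta+L\alpha\ell)\frac{d\gamma^2}{s^2}\Big\}.$$

Bounded fourth moments of $G_t$ and $\Theta_t$ suffice. For example, let $\xi_t(x)=H(x)\zeta_t$, where $H$ is any bounded Borel function and $\zeta_t=\sum_{j\ge0}(j+1)^{-r}\varepsilon_{t-j}$. For centered iid innovations in $L^4$, Burkholder's inequality gives $\|\mathbb E_t\zeta_{t+j}\|_{L^4}=O(j^{1/2-r})$. Hence every $r>3/2$ gives $\widetilde O(T^{-1/2})$ stationarity at fixed confidence. Anonymous (2027) treats this range for constant $H$.

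## 5 One fixed problem on which SGD is slow

The wave (7) is tuned to the stepsize. Drawing its frequency afresh at each step removes this dependence.

**Proposition 5.1.** *For $d=2$, the class $\mathcal C$ contains a single problem, with a stationary one-dependent field, that has the following property. For every $s\ge0$, SGD with any deterministic nonincreasing stepsizes $0<\alpha_t\le1/(2L)$ satisfies*

$$\min_{t\le T}\mathbb E\|\nabla F(x_t)\|\ge\frac{c'}{\log^2(2T)}\quad\text{for all }T,$$

*where $c'>0$ depends only on $L,\Delta,\sigma,s$.*

On the same problem and at the same fixed $s>0$, Theorem 2.1 gives $\mathbb EA_T=O(T^{-1/2})$ for heavy momentum.

## 6 Discussion

For additive noise, smoothing leaves the long-run variance unchanged. For state-dependent noise with a Gaussian component, it also limits how much the iterate reveals about recent data. This second effect gives momentum a polynomial advantage over SGD.

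The rate is sharp in $T$ and $\beta$ over the range of Corollary 2.3. We have not determined the optimal dependence on dimension or mixing time. The envelopes in (3) are uniform in $x$, and the law of the data may not depend on the iterates. Removing this last restriction, as reinforcement learning would require, remains open.

## A Descent, stability and filtered energy

Write $o=1-\beta$, $a=L\alpha\le o/8$, $h_t=\nabla F(x_t)$ and $e_t=g_t-h_t$. For a sequence $u$, put

$$|u|^2=\sum_{t=1}^T\|u_t\|^2,\qquad (\mathsf S_\lambda u)_t=\lambda\sum_{i=1}^t(1-\lambda)^{t-i}u_i.$$

For $0<\lambda\le1$ we have $|\mathsf S_\lambda u|\le|u|$. If $u$ is a martingale difference sequence, then $\mathbb E|\mathsf S_\lambda u|^2\le\lambda\mathbb E|u|^2$. Also $m=\mathsf S_og$, and the virtual iterate $y_t=x_t-(\alpha\beta/o)m_{t-1}$ satisfies $y_{t+1}=y_t-\alpha g_t$.

The first lemma averages the noise over the time scale $1/(L\alpha)$, which Koloskova et al. (2023) use for SGD.

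**Lemma A.1 (Descent).** *Under (2), for any errors $e_t$, we have $TA_T\le4\Delta/\alpha+82|\mathsf S_ae|^2$.*

*Proof.* Let $r=\mathsf S_ae$, $r_0=0$, $v_t=y_t+r_{t-1}/L$ and $u_t=h_t+r_{t-1}$. Then $v_1=x_1$ and $v_{t+1}=v_t-\alpha u_t$. Applying $\mathsf S_o$ to

$$ae_t=(r_t-\beta r_{t-1})-(o-a)r_{t-1}$$

gives $(a/o)|\mathsf S_oe|\le2|r|$. Hence $(a/o)|m|\le|h|/8+2|r|$, and

$$|\nabla F(v)-u|\le L|v-x|+|r|\le|h|/8+4|r|\le|u|/8+5|r|.$$

Summing the descent inequality along $v$ yields

$$\Delta/\alpha\ge(1-\tfrac18-\tfrac1{16})|u|^2-5|r||u|\ge\tfrac12|u|^2-20|r|^2.$$

Conclude with $|h|^2\le2|u|^2+2|r|^2$. ∎

Use the state $z_t=(x_t,m_t)$, with $z_0=(x_1,0)$, and the norm $\|(x,m)\|_*=\|x\|/\alpha+\|m\|/o$.

**Lemma A.2 (Stability).** *Two runs with errors $e,e'$ satisfy*

$$\|z_t-z_t'\|_*\le(1+a)\|z_{t-1}-z'_{t-1}\|_*+\|e_t-e_t'\|.$$

*Proof.* The momentum update gives $\|m_t-m_t'\|/o\le(\beta/o)\|m_{t-1}-m'_{t-1}\|+L\|x_t-x_t'\|+\|e_t-e_t'\|$. Add $\|x_t-x_t'\|/\alpha$, substitute $x_t=x_{t-1}-\alpha m_{t-1}$, and use $1+\beta/o=1/o$. ∎

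Split $\{1,\dots,T\}$ into at most $aT+1$ consecutive blocks $I_j$ of length $n=\lceil1/a\rceil$, the last possibly shorter. Let $M_j(X)$ be the largest norm of a sum of $X_t$ over a subinterval of $I_j$. For $t\in I_i$, summation by parts and $(1-a)^n\le e^{-1}$ give

$$\|(\mathsf S_aX)_t\|\le a\sum_{j\le i}e^{-(i-j-1)_+}M_j(X).$$

The exponential weights sum to less than 3, and $n\le2/a$. Young's convolution inequality therefore gives

$$|\mathsf S_aX|^2\le18a\sum_jM_j(X)^2. \tag{8}$$

We use two published inequalities for Hilbert-valued martingale differences $X_t$. Conditioning below is on the past. By Pinelis (1994, Theorem 3.1), for $\lambda>0$,

$$\Pr\Big\{\max_k\Big\|\sum_{t\le k}X_t\Big\|\ge r\Big\}\le2e^{-\lambda r}\Big\|\prod_t\mathbb E\big[e^{\lambda\|X_t\|}-\lambda\|X_t\|\,\big|\,\cdot\,\big]\Big\|_\infty. \tag{9}$$

By Mollenhauer & Fiedler (2025, Theorem 2.2), if the conditional second and $p$th moments sum to at most $v_2$ and $v_p$ almost surely, then with probability at least $1-\delta$,

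$$\Big\|\sum_tX_t\Big\|\le\sqrt{2v_2\log(2/\delta)}+C_p(v_p/\delta)^{1/p}. \tag{10}$$

**Lemma A.3 (Light tails).** *Let $X_t$ be martingale differences in either direction of time, with conditional bounds $\mathbb E[\exp(\|X_t\|^2/\varsigma_t^2)\mid\cdot\,]\le2$ for constants $\varsigma_t$. Put $V_j=\sum_{t\in I_j}\varsigma_t^2$. Conditionally on the blocks that precede $I_j$ in that direction,*

$$\Pr\{M_j(X)\ge r\}\le2e^{-r^2/(16V_j)}. \tag{11}$$

*If $\varsigma_t\equiv\varsigma$, then $\Pr\{|\mathsf S_aX|^2>C\varsigma^2(aT+u)\}\le e^{-u}$ for $u\ge1$.*

*Proof.* Each factor in (9) is at most $e^{\lambda^2\varsigma_t^2}$. For $\lambda\varsigma_t\le1$, use $e^y-y\le e^{y^2}$ and Jensen's inequality. Otherwise use $\lambda y\le\lambda^2\varsigma_t^2/4+y^2/\varsigma_t^2$. Optimizing $\lambda$ proves (11), since $M_j$ is at most twice the largest partial sum. Integrating (11) bounds the conditional mean of $\exp(M_j^2/(48V_j))$ by 2. Multiply over blocks, apply Markov's inequality, and use (8) with $V_j\le2\varsigma^2/a$. ∎

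For a fixed matrix $K$ and $w\sim N(0,I_d)$, diagonalization and Jensen's inequality give

$$\mathbb E\exp\big(\|Kw\|^2/(4\|K\|_F^2)\big)\le\sqrt2. \tag{12}$$

## B The correction and time reversal

### B.1 A state-dependent decomposition

Let $\mathcal F_t=\sigma(Z_0,\dots,Z_t,w_1,\dots,w_t)$ and $[Y_t]=Y_t-\mathbb E(Y_t\mid\mathcal F_{t-1})$. Let $\mathsf P$ be the transition operator of $z_t$ when $\xi\equiv0$, and let $\pi(x,m)=x-\alpha m$. Define

$$\mathcal R_t=\sum_{j=1}^{T-t}\mathsf P^{j-1}\big((\mathbb E_t\xi_{t+j})\circ\pi\big),\qquad R_t=\mathcal R_t(z_t).$$

The function $\mathcal R_t$ depends only on $Z_0,\dots,Z_t$, and $\sup_z\|\mathcal R_t(z)\|\le\Theta_t$. Put $\mu_t=\beta m_{t-1}+oh_t$ and $\gamma_t=\mathbb E_{t-1}[G_t\Theta_t]$.

**Lemma B.1.** *Under the moment assumptions of Theorem 2.1 or 4.1, for $s\ge0$,*

$$e_t=[\xi_t(x_t)]+[R_t]+sw_t+(R_{t-1}-R_t)+b_t, \tag{13}$$

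*where*

$$b_t=\mathbb E\big(\mathcal R_t(x_t,\mu_t+osw_t+o\xi_t(x_t))-\mathcal R_t(x_t,\mu_t+osw_t)\,\big|\,\mathcal F_{t-1}\big). \tag{14}$$

*If $s>0$, then $b_t=B_t-[B_t]$ with $B_t=K_t(z_t)w_t$. Here $K_t$ is a Borel matrix function determined by the data, and $\sup_z\|K_t(z)\|_F\le\gamma_t/s$.*

*Proof.* The tower property gives $\mathcal R_{t-1}=\mathbb E_{t-1}(\xi_t\circ\pi+\mathsf P\mathcal R_t)$. Evaluating at $z_{t-1}$ yields $\mathbb E(\xi_t(x_t)+R_t\mid\mathcal F_{t-1})=R_{t-1}+b_t$, which is (13).

For bounded Borel $\Phi$, differentiating the Gaussian density gives

$$\mathbb E\Phi(w+q)-\mathbb E\Phi(w)=\int_0^1\mathbb E\big(\Phi(w+vq)\langle q,w\rangle\big)\,dv.$$

Apply this in (14), conditionally on $\mathcal F_{t-1}$ and $Z_t$, with $q=\xi_t(x_t)/s$. Integrating out $Z_t$ gives $b_t=\mathbb E(H_t(x_t,\mu_t+osw_t)w_t\mid\mathcal F_{t-1})$, where

$$H_t(x,m)=\frac1s\,\mathbb E_{t-1}\int_0^1\mathcal R_t(x,m+vo\xi_t(x))\,\xi_t(x)^\top dv.$$

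Its Frobenius norm is at most $\gamma_t/s$. Since $\mu_t+osw_t=m_t-o\xi_t(x_t)$, take $K_t(x,m)=H_t(x,m-o\xi_t(x))$. ∎

The coboundary is small after filtering. Summation by parts gives

$$\big(\mathsf S_a(R_{\cdot-1}-R)\big)_t=a(\bar R_t-R_t), \tag{15}$$

where $\bar R_t$ is a deterministic convex combination of $R_0,\dots,R_{t-1}$.

### B.2 Comparing the forward and backward laws

Fix the data, and let $\beta\ge1/2$ and $s>0$. For fixed $w_t$, the update $z_{t-1}\mapsto z_t$ is the composition of

$$(x,m)\mapsto(x-\alpha m,m)\quad\text{and}\quad(x,m)\mapsto\big(x,\ \beta m+o(\nabla F(x)+\xi_t(x)+sw_t)\big).$$

It is a Borel bijection. By Fubini's theorem, it multiplies Lebesgue measure by $\beta^d$. In particular, $(z_N,w_3,\dots,w_N)$ determines $z_2,\dots,z_N$.

**Lemma B.2 (Reversal).** *Start from any deterministic $z_0$, and let $N\ge2$ and $u>0$. There is a law $Q$ under which $w_3,\dots,w_N$ are iid $N(0,I_d)$ and independent of $z_N$, such that every event $\mathcal A$ determined by $(z_N,w_3,\dots,w_N)$ satisfies*

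$$\Pr(\mathcal A)\le e^{-u}+e^{\Gamma}Q(\mathcal A),\qquad \Gamma=3doN+3d\log\Big(N+\sum_{t\le N}G_t/s\Big)+2d+2u.$$

*Proof.* The position $x_2$ is Gaussian with covariance $(\alpha os)^2I_d$. Given $x_2$, the momentum $m_2$ is Gaussian with covariance $(os)^2I_d$. So $z_2$ has density at most $(2\pi\alpha o^2s^2)^{-d}$, and it is independent of $w_3,\dots,w_N$. Change variables from $z_2$ to $z_N$. The law of $(z_N,w_3,\dots,w_N)$ then has density at most

$$\beta^{-dN}(2\pi\alpha o^2s^2)^{-d}$$

relative to Lebesgue measure times the Gaussian law.

Put $\varrho=e^{aN}\big(\sum_{t\le N}G_t+sN(\sqrt d+\sqrt{2u})\big)$. By Gaussian concentration, $e^{aN}\sum_{t\le N}\|e_t\|\le\varrho$ except with probability $e^{-u}$. On this event, Lemma A.2 places every $m_t$ within $o\varrho$ of the noiseless run. Hence $z_N$ lies in a fixed product $\mathcal B$ of two balls, of radii $\alpha oN\varrho$ and $o\varrho$.

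Let $z_N$ be uniform on $\mathcal B$ under $Q$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so on $\{z_N\in\mathcal B\}$ the density ratio is at most

$$\beta^{-dN}\big(eN\varrho^2/(ds^2)\big)^d\le e^\Gamma.$$

The last step uses $\log(1/\beta)\le2o$, $a\le o/8$ and $2d\log(1+\sqrt{2u/d})\le d+2u$. ∎

The state $z_t$ is a function of $z_N,w_{t+1},\dots,w_N$, so under $Q$ it is independent of $w_t$. Thus **under $Q$, the sequence $B_N,B_{N-1},\dots,B_3$ is a martingale difference sequence.** By (12), Lemma A.3 applies to it with $\varsigma_t=2\gamma_t/s$.

## C Proofs of the upper bounds

*Proof of Theorem 2.1.* By Lemma A.1, it suffices to bound $|\mathsf S_a\,\cdot\,|^2$ for each term of (13). Put $u=\log(10/\delta)\le C\ell$ and $\eta=\sigma\Theta/s\ge\gamma_t/s$.

The sequence $\mathsf S_a[\xi(x)]$ is a sum of martingale differences in $(\mathbb R^d)^T$. The $t$th is the image of $[\xi_t(x_t)]$ under a deterministic linear map of squared norm at most $a$. This is the lift used by Anonymous (2027). By (10), except with probability $\delta/10$,

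$$|\mathsf S_a[\xi(x)]|^2\le C_pa\big(T\sigma^2\log(2/\delta)+\nu_p^2(T/\delta)^{2/p}\big).$$

Lemma A.3 applies to $[R_t]$ and $sw_t$, with $\varsigma=3\Theta$ and $\varsigma=2s\sqrt d$. They contribute at most $C(\Theta^2+ds^2)(aT+u)$, except with probability $2\delta/10$. By (15), the coboundary contributes at most $4a^2\Theta^2T$.

It remains to treat $b$. If $\beta<1/2$, then $\|b_t\|\le\eta\sqrt d$ gives $|\mathsf S_ab|^2\le2d\eta^2oT$.

Let $\beta\ge1/2$. Since $\|[B_t]\|\le\eta(\|w_t\|+\sqrt d)$, Lemma A.3 gives $|\mathsf S_a[B]|^2\le Cd\eta^2(aT+u)$, except with probability $\delta/10$. The terms $B_1,B_2$ contribute at most $Cd\eta^2u$, with the same exception. Let $B'$ be $B$ with these two terms set to zero. We may assume $T\ge3$.

Except with probability $\delta/10$, the data satisfy $\sum_tG_t\le10T\sigma/\delta$. Fix such data and apply Lemma B.2 with $N=T$, so that $\Gamma\le Cd(oT+\ell)$. Lemma A.3 in reverse time gives

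$$Q\big\{|\mathsf S_aB'|^2>C\eta^2(aT+\Gamma+u)\big\}\le e^{-\Gamma-u}.$$

Under the true law, this event has probability at most $2e^{-u}=2\delta/10$. Off these events, $|\mathsf S_ab|^2\le Cd\eta^2(oT+\ell)$. The failure probabilities sum to less than $\delta$. ∎

*Proof of the upper bound in Theorem 3.1.* Run the field-free recursion from $(x,m+oq)$ and from $(x,m)$ with the same Gaussians. By Lemma A.2, the momenta differ by at most $oe^{ai}\|q\|$ after $i$ steps. The positions therefore differ by at most $\alpha oje^{aj}\|q\|$ after $j$ steps. Hence

$$\|\mathcal R_t(x,m+oq)-\mathcal R_t(x,m)\|\le\alpha o\Lambda\|q\|.$$

By (14), $\|b_t\|\le\alpha o\Lambda\sigma$. The other terms of (13) are bounded as above. ∎

*Proof of Theorem 4.1.* Consider the martingale terms of (13), including $[B_t]$, together with the coboundary (15). Their expected filtered energy is at most

$$CaT(\sigma^2+\Theta^2+ds^2+d\gamma^2/s^2).$$

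If $\beta<1/2$, then $\mathbb E|\mathsf S_aB|^2\le2odT\gamma^2/s^2$.

Let $\beta\ge1/2$. The event $\mathcal D=\{\sum_tG_t\le2T\sigma/\delta\}$ has probability at least $1-\delta/2$. Fix data in $\mathcal D$ and a block $I_j$, and condition on the Gaussians before that block. Apply Lemma B.2 to the block alone. For every $u>0$ it gives $\Gamma\le Cd(o/a+\ell)+2u$.

Put $V_j=4\sum_{t\in I_j}\gamma_t^2/s^2$, and let $M_j'$ be $M_j(B)$ with the first two terms of the block removed. By (11),

$$\Pr\{(M_j')^2>16V_j(\Gamma+u)\}\le3e^{-u}.$$

Integrate in $u$ and restore the two terms, whose second moments are at most $dV_j$. This gives $\mathbb E(M_j(B)^2\mid\text{data})\le CdV_j(o/a+\ell)$. By (8),

$$\mathbb E\big(|\mathsf S_aB|^2\mathbf 1_{\mathcal D}\big)\le Cd(o+a\ell)T\gamma^2/s^2.$$

Apply Markov's inequality and Lemma A.1. ∎

## D Lower bounds

A scalar example extends to $\mathbb R^d$ by letting $F$ and $\xi$ act on the first coordinate only. Bars denote expectations. We use the Bessel functions

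$$J_n(\lambda)=\frac1{2\pi}\int_0^{2\pi}e^{i(n\theta-\lambda\sin\theta)}d\theta.$$

### D.1 The wave

**Lemma D.1.** *Assume (2) and $aT\ge4$. Let $S^2=\sigma^2+s^2$ and $0<k\le k_0=1/(16\alpha S\sqrt o)$. For $F(x)=Lx^2/2$, $x_1=0$ and the field (7), we have $\mathbb EA_T\ge c(k\alpha o\sigma^2)^2$.*

*Proof.* Write $\xi_t(x_t)=\phi_t+\psi_t$, where $\phi_t$ is the sine term and $\psi_t$ the cosine term. Given $\mathcal F_{t-1}$, the phase $\theta=kx_t+\varepsilon_t$ is uniform modulo $2\pi$. Put $\hat m_t=\mathbb E(m_t\mid\mathcal F_{t-1})$ and $\lambda=k\alpha o\sigma/2$. Then $m_t=\hat m_t+o\phi_t+osw_t$, so

$$\psi_{t+1}=\tfrac\sigma2\cos(\theta-\lambda\sin\theta-k\alpha\hat m_t-k\alpha osw_t).$$

Consequently

$$f_t:=\mathbb E(\psi_{t+1}\mid\mathcal F_{t-1})=b_*\cos(k\alpha\hat m_t),\qquad b_*=\tfrac\sigma2J_1(\lambda)e^{-(k\alpha os)^2/2}.$$

Set $f_0=\mathbb E\psi_1=0$. Since $\lambda\le1/32$ and $k\alpha os\le1/16$, we have $k\alpha o\sigma^2/16\le b_*\le S\sqrt o$.

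Suppose that $\mathbb EA_T\le b_*^2/100$. In the decomposition

$$g_t=h_t+(\phi_t+sw_t)+(\psi_t-f_{t-1})+f_{t-1},$$

each parenthesized sequence has orthogonal terms of second moment at most $S^2$. Minkowski's inequality gives $\mathbb E|m|^2\le16oS^2T$. Since $1-\cos v\le v^2/2$,

$$\sum_{t\le T}(b_*-\bar f_t)\le\tfrac12b_*k^2\alpha^2\,\mathbb E|m|^2\le b_*T/32.$$

Also $\sum_{t\le T}\|\bar h_t\|\le b_*T/10$, and $T\ge32$. For $T/2<t\le T$, it follows that

$$-L\bar y_t=a\sum_{i<t}(\bar h_i+\bar f_{i-1})\ge ab_*\Big(\frac T2-2-\frac T{32}-\frac T{10}\Big)\ge b_*.$$

Thus $|L\bar y|\ge b_*\sqrt{T/2}$. But $L\bar y_t=\bar h_t-(a\beta/o)\bar m_{t-1}$ gives

$$|L\bar y|\le\tfrac98|\bar h|+\tfrac18b_*\sqrt T\le b_*\sqrt T/4,$$

a contradiction. ∎

The wave satisfies the Lipschitz condition of Theorem 3.1 with constant $e^ak\sigma/2\le k\sigma$. Taking $k=\Lambda/\sigma$ proves the converse in that theorem.

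### D.2 Proof of Theorem 2.2

It suffices to force each term separately. Lemma D.1 with $k=k_0$ gives the last one.

For the first, take $\xi=0$, $F(x)=\lambda x^2/2$, $\lambda=\min\{L,1/(2\alpha T)\}$ and $x_1=\sqrt{2\Delta/\lambda}$. By induction, $0\le\bar m_t\le\lambda x_1$ and $x_1/2\le\bar x_t\le x_1$ for $t\le T$. Hence, for all $\alpha,\beta,s$,

$$\mathbb EA_T\ge\tfrac12\Delta\min\{L,1/(2\alpha T)\}. \tag{16}$$

For the second, let $s>0$ and take $\xi=0$, $F(x)=L\|x\|^2/2$ and $x_1=0$. The coordinates are independent copies, so we may assume $d=1$. Suppose that $\mathbb EA_T\le as^2/100$. Then

$$(\mathbb E|Ly|^2/T)^{1/2}\le\tfrac98(\mathbb EA_T)^{1/2}+as/\sqrt o\le\tfrac12s\sqrt a.$$

Squaring the recursion for $y$ and applying Cauchy–Schwarz gives

$$\mathbb E(Ly_t)^2\ge a^2s^2(t-1)-2a\,\mathbb E(|Ly|\,|h|)\ge a^2s^2(t-1-T/10).$$

Averaging over $t$ yields $1/4\ge a(2T/5-1/2)>1$, a contradiction. ∎

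### D.3 Proof of Corollary 2.3

Constants here may depend on $d,L,\Delta,\sigma$. Put $\rho=(o/T)^{1/3}$, so that $\rho\le o$.

For the upper bound, choose $a=1/(8T\rho)\le o/8$ and $s^2=\sigma^2o/\rho\ge\sigma^2$. Then $\log(2T)\le CaT$. Integrating (5) over $\delta\in(0,1)$, with $p=4$, gives

$$\mathbb EA_T\le C\big(1/(aT)+as^2+o/s^2\big)\le C\rho.$$

For the lower bound, first assume (2). If $aT<4$, use (16). Otherwise Theorem 2.2 applies. If $s\le\sigma$, its last term is at least $co\ge c\rho$. If $s>\sigma$, the product of its three terms is at least $co/T$, so one of them is at least $c\rho$.

If (2) fails, apply Theorem 2.2 to the subclass with smoothness $L'=o/(8\alpha)<L$. This is allowed because $L'\alpha T\ge\sqrt T/8\ge4$. The last two terms of (6) then sum to at least $co\ge c\rho$. ∎

### D.4 Proof of Proposition 3.2

Let $\epsilon=\min\{\sigma/10,\sqrt{L\Delta}\}$, $F(x)=(\epsilon^2/L)\sin(Lx/\epsilon)$ and $x_1=0$. Let $\varepsilon_1,\varepsilon_2,\dots$ be iid uniform signs, with $\varepsilon_0=\varepsilon_{-1}=0$. Define

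$$\xi_t(x)=2\epsilon\big(\varepsilon_t-(1+\beta)\varepsilon_{t-1}+\beta\varepsilon_{t-2}\big)+\varepsilon_{t-1}\operatorname{sgn}(x)\big(F'(x)+\beta\epsilon\mathbf 1_{\{t=2\}}\big).$$

This field is centered, and $G_t,\Theta_t\le10\epsilon$.

For $s=0$, we claim that $x_{t+1}=-\alpha o\epsilon(1+2\varepsilon_t)$ for all $t\ge1$. This holds at $t=1$. If it holds before time $t$, then $\varepsilon_{t-1}\operatorname{sgn}(x_t)=-1$, so the field cancels $F'(x_t)$. Substituting in $x_{t+1}=(1+\beta)x_t-\beta x_{t-1}-\alpha og_t$ completes the induction. Hence $L\|x_t\|/\epsilon\le3/8$ and $A_T\ge\epsilon^2\cos^2(3/8)$.

For $t\ge2$, these iterates stay away from the discontinuity at zero. At fixed $T$, the perturbed run therefore converges to this one almost surely as $s\to0$. By Fatou's lemma, $\mathbb EA_T\ge\epsilon^2/2$ for all $s\le s_0$, where $s_0>0$ does not depend on $d$. For $s>s_0$, the term $L\alpha ds^2$ in (6) diverges as $d\to\infty$. ∎

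### D.5 Proof of Proposition 5.1

Let $F(x)=L(x^{(2)})^2/2$ and $x_1=(0,-\sqrt{2\Delta/L})$. Draw independently uniform phases $\varepsilon_t$, amplitudes $U_t$ uniform on $[0,1]$, and frequencies $k_t$ equal to $2^{j+1}L/\sigma$ with probability $1/(j(j+1))$, $j\ge1$. Set

$$\xi_t(x)=\frac\sigma2\Big(U_t\sin(k_tx^{(1)}+\varepsilon_t),\ \cos(k_{t-1}x^{(1)}+\varepsilon_{t-1})\Big).$$

We have $\int_0^1J_1(\lambda v)\,dv=(1-J_0(\lambda))/\lambda\ge0$. The phase calculation in Lemma D.1 thus gives $\mathbb E\xi^{(2)}_{t+1}(x_{t+1})=b(a_t)$, where $a_t=L\alpha_t$ and

$$b(a)=\frac\sigma2\sum_{j\ge1}\frac{1-J_0(2^ja)}{j(j+1)\,2^ja}\exp\Big(-\frac{2(2^jas)^2}{\sigma^2}\Big).$$

All terms are nonnegative. Keeping the one with $2^ja\in(1/2,1]$ gives $b(a)\ge b_T:=c''/\log^2(2T)$ for $1/(2T)\le a\le1/2$, where $c''$ depends on $\sigma,s$.

Put $u_t=-L\,\mathbb Ex_t^{(2)}$. Then $u_1=\sqrt{2L\Delta}$, $u_2\ge u_1/2$, and for $t\ge2$,

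$$u_{t+1}=(1-a_t)u_t+a_tb(a_{t-1}).$$

If $a_t\ge1/(2T)$, monotonicity of the stepsizes gives $u_{t+1}\ge\min\{u_t,b_T\}$. Otherwise $u_{t+1}\ge(1-1/(2T))u_t$. Therefore, for $t\le T$,

$$\mathbb E\|\nabla F(x_t)\|\ge u_t\ge\tfrac12\min\{u_1/2,\,b_T\}.\qquad∎$$
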